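# A Short Proof of Asymptotic Normality for the $L_1$ Test of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short and complete proof is given of the theorem of Gretton and Györfi that the $L_1$ independence statistic on growing partitions is asymptotically normal, with variance $1-2/\pi$. The assumptions are unchanged. The proof uses no Poissonization, and the only limit theorem it quotes is Lindeberg's, in four dimensions. It rests on one observation: adding a sample point changes the linearized statistic by the sign of the deviation in the cell where the point falls, up to a negligible error. The proof also shows that the statistic can be centered at its mean, and that its normalized variance converges. Separately, the distribution-free test threshold proposed with the theorem is shown to need an additional condition on the partitions.

## 1. Introduction

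Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R^{d'}$, with joint law $\nu$ and marginal laws $\mu_1$ and $\mu_2$. The hypothesis of independence,
$$\mathcal H_0:\ \nu=\mu_1\times\mu_2,$$
can be tested by partitioning both spaces and computing the $L_1$ distance between the table of joint frequencies and the product of its margins. The main limit theorem of Gretton and Györfi (2009, Theorem 3) states that this distance is asymptotically normal under $\mathcal H_0$. Our purpose is to prove that theorem simply. Statement numbers and comparisons refer to the technical report; the journal version is Gretton and Györfi (2010).

The established route to such results is Poissonization. It was used for histograms by Beirlant, Györfi, and Lugosi (1994), for kernel estimates by Giné, Mason, and Zaitsev (2003), and for homogeneity tests by Biau and Györfi (2005); see Berlinet (1999) for a survey of methods. One randomizes the sample size to make the cell counts independent, proves a joint limit theorem for the statistic and the sample size, and returns to a fixed size by Fourier inversion. The argument of Gretton and Györfi, the only earlier one we know for their theorem, follows this route. In an independence table, however, the summands remain dependent after Poissonization, because they share the empirical margins. Their argument neglects this dependence on the basis of a cell-by-cell normal approximation, and does not bound the accumulated error.

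We keep the sample size fixed and reveal the observations one at a time. This gives a martingale with bounded increments, so only the conditional variances need to be found. These are averages of bounded functions over the cells, and to control such an average it suffices to look at two cells at a time. The Poisson model, the joint limit theorem and the inversion step all disappear, and no normal approximation with a rate is needed.

The tools are classical. The representation of the martingale increments of a norm is due to Yurinskii (1974). Martingale limit theorems (Brown, 1971) were applied to quadratic statistics by Hall (1984) and Rempała and Wesołowski (2016), and were combined with the effect of local changes in the sample by Kesten and Lee (1996) and Penrose and Yukich (2001). Expressing a variance through the product of two increments, one on a partly resampled input, is central to Chatterjee (2008). The arcsine formula for Gaussian signs is from Sheppard (1899). Our contribution is to combine these ideas for the $L_1$ statistic.

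Section 2 states the theorem and discusses the associated test, and Section 3 concludes. Appendix A contains the entire proof of the theorem. Appendix B proves two supplementary facts about the centering, neither of which is used in Appendix A.

## 2. $L_1$-based statistic

Write $\nu_n$, $\mu_{n,1}$ and $\mu_{n,2}$ for the empirical versions of $\nu$, $\mu_1$ and $\mu_2$. For finite Borel partitions $\mathcal P_n=\{A_{n,1},\ldots,A_{n,m_n}\}$ of $\mathbb R^d$ and $\mathcal Q_n=\{B_{n,1},\ldots,B_{n,m_n'}\}$ of $\mathbb R^{d'}$, the statistic is
$$L_n=\sum_{A\in\mathcal P_n}\sum_{B\in\mathcal Q_n}\bigl|\nu_n(A\times B)-\mu_{n,1}(A)\,\mu_{n,2}(B)\bigr|.$$

### 2.1 Limit distribution

Beirlant, Györfi, and Lugosi (1994) found the limiting variance $1-2/\pi$ for the goodness-of-fit analogue of $L_n$. Gretton and Györfi state that $L_n$ has the same limit law, for some centering sequence $C_n$. We prove this with $C_n=\mathbf EL_n$.

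**Theorem 1** *Suppose that $\mathcal H_0$ holds and that, as $n\to\infty$,*
$$\frac{m_nm_n'}{n}\to0,\qquad \max_{A\in\mathcal P_n}\mu_1(A)\to0,\qquad \max_{B\in\mathcal Q_n}\mu_2(B)\to0.\tag{1}$$
*Put $\sigma^2=1-2/\pi$. Then $n\operatorname{var}(L_n)\to\sigma^2$, and*
$$\sqrt n\,(L_n-\mathbf EL_n)/\sigma\xrightarrow{\mathcal D}\mathcal N(0,1).$$

The proof is in Appendix A. The centering chosen in the original argument (Gretton and Györfi, 2009, eq. (29)) works equally well. To define it, let $N$ be Poisson with mean $n$ and independent of the observations. Let $\tilde L_n$ be obtained from $L_n$ by counting the first $N$ observations in each empirical measure, while still dividing by $n$.

**Proposition 2** *Under the assumptions of Theorem 1, $\sqrt n\,(\mathbf E\tilde L_n-\mathbf EL_n)\to0$.*

This is proved in Appendix B.1.

### 2.2 Asymptotic $\alpha$-level test

Let $\alpha\in(0,1)$, and let $\Phi$ be the standard normal distribution function. Gretton and Györfi (2009, Corollary 4) propose to reject $\mathcal H_0$ when
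$$L_n>\sqrt{\frac2\pi}\sqrt{\frac{m_nm_n'}{n}}+\frac{\sigma}{\sqrt n}\,\Phi^{-1}(1-\alpha).\tag{2}$$
To pass from the theorem to this test, one needs an upper bound on the centering that is valid to within $o(n^{-1/2})$. Such a bound holds if the partitions are not too fine.

**Corollary 3** *If the assumptions of Theorem 1 hold and $m_nm_n'=o(\sqrt n)$, then the probability of (2) has upper limit at most $\alpha$.*

**Proof** Let $\eta_1,\ldots,\eta_n$ be i.i.d. and centered, with variance $s^2>0$, and let $G$ be standard normal. The mean central limit theorem of Goldstein (2010) gives, for every 1-Lipschitz function $g$,
$$\bigl|\mathbf Eg(\eta_1+\cdots+\eta_n)-\mathbf Eg(s\sqrt n\,G)\bigr|\le\mathbf E|\eta_1|^3/s^2.$$
In the notation of Appendix A, the choice $g(x)=|x|$, $\eta_k=\xi_k(c)$ yields $\mathbf E|S(c)|\le\sqrt{2nw_c/\pi}+1$. Summing over $c$, and using the Cauchy–Schwarz inequality and (6), we obtain
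$$\mathbf EL_n\le\sqrt{\frac2\pi}\sqrt{\frac{m_nm_n'}{n}}+\frac{2m_nm_n'}{n}.$$
The last term is $o(n^{-1/2})$, so Theorem 1 gives the claim. ■

The original corollary asserts the level under (1) alone. This is not possible, as Appendix B.2 shows.

**Proposition 4** *There are independent uniform variables $X,Y$ and partitions satisfying (1) for which the probability of (2) tends to one along a subsequence.*

## 3. Conclusion

The limit law of $L_n$ follows from the effect of a single observation and the joint behaviour of two cells. The proof also explains the variance: an observation revealed after a fraction $t$ of the sample contributes $(2/\pi)\arcsin t$, and the integral of this function is $1-2/\pi$. We have not determined the exact range of partition sizes for which the threshold (2) is valid.

## Appendix A. Proof of Theorem 1

We use Lindeberg's theorem in the following form. Consider sums of independent centered random vectors in a fixed dimension. If the summands are bounded by constants tending to zero, and the covariance matrices of the sums converge to $\Sigma$, then the sums converge in law to $\mathcal N(0,\Sigma)$.

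The index $n$ is mostly suppressed. Put $p_i=\mu_1(A_{n,i})$, $q_j=\mu_2(B_{n,j})$ and $M=m_nm_n'$. Sets of probability zero contribute nothing almost surely, and are discarded. The cell $c=(i,j)$ has probability $w_c=p_iq_j$, and $Z_k=(I_k,J_k)$ denotes the cell containing $(X_k,Y_k)$. For arrays indexed by cells, write $\|x\|=\sum_c|x(c)|$ and $\langle x,y\rangle=\sum_cx(c)y(c)$. Signs are taken entrywise, with $\operatorname{sgn}0=0$. The symbol $o_1(1)$ denotes a random variable whose expected absolute value tends to zero.

Define
$$\xi_k(i,j)=(\mathbf 1\{I_k=i\}-p_i)(\mathbf 1\{J_k=j\}-q_j),\qquad S=\xi_1+\cdots+\xi_n.$$
Under $\mathcal H_0$, the arrays $\xi_k$ are i.i.d. and centered, and
$$|\xi_k(c)|\le1,\qquad\|\xi_k\|\le4,\qquad\mathbf E|\xi_k(c)|\le4w_c,\tag{3}$$
$$\mathbf E\{\xi_k(i,j)\,\xi_k(i,j')\}=p_i(1-p_i)\bigl(q_j\mathbf 1\{j=j'\}-q_jq_{j'}\bigr).\tag{4}$$
Cells with a small expected count carry little probability: for every $K>0$,
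$$\sum_{c:\ nw_c<K}w_c\le KM/n.\tag{5}$$

### A.1 Linearization

Expanding the product that defines $\xi_k$ gives, on every cell,
$$n(\nu_n-\mu_{n,1}\times\mu_{n,2})=S-n(\mu_{n,1}-\mu_1)\times(\mu_{n,2}-\mu_2).$$
Hence
$$\bigl|nL_n-\|S\|\bigr|\le n\sum_i|\mu_{n,1}(A_{n,i})-p_i|\;\sum_j|\mu_{n,2}(B_{n,j})-q_j|.$$
The two sums are independent. By the Cauchy–Schwarz inequality, their second moments are at most $m_n/n$ and $m_n'/n$. Therefore
$$\mathbf E\bigl(nL_n-\|S\|\bigr)^2\le M=o(n),\tag{6}$$
and it suffices to prove the theorem with $\|S\|/n$ in place of $L_n$.

### A.2 Averaging over the cells

Fix $t\in(0,1)$ and put $k=\lceil nt\rceil$. Let $(\xi_l')$ be a copy of $(\xi_l)$ independent of the sample, and set
$$U=\sum_{l<k}\xi_l+\sum_{l>k}\xi_l,\qquad V=\sum_{l<k}\xi_l+\sum_{l>k}\xi_l'.$$
These arrays have a common past and independent futures, and $(U,V)$ is independent of $Z_k$. Let $(G,G')$ be a centered Gaussian pair with unit variances and correlation $t$.

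**Proposition 5** *Let $f:\mathbb R^2\to\mathbb R$ be bounded, Borel, and continuous almost everywhere, and put*
$$F(c)=f\left(\frac{U(c)}{\sqrt{nw_c}},\frac{V(c)}{\sqrt{nw_c}}\right)-\mathbf Ef(G,G').$$
*Then each of $\sum_jq_jF(I_k,j)$, $\sum_ip_iF(i,J_k)$ and $\sum_cw_cF(c)$ is $o_1(1)$.*

**Proof** The second moment of the first sum is
$$\sum_{i,j,j'}p_iq_jq_{j'}\,\mathbf E\{F(i,j)F(i,j')\}.\tag{7}$$
Call $(i,j,j')$ *good* if $j\ne j'$ and both $np_iq_j$ and $np_iq_{j'}$ are at least $\sqrt{n/M}$. By (5), the other triples have total weight at most $\max_jq_j+2\sqrt{M/n}\to0$. As $F$ is bounded, their contribution to (7) tends to zero.

For each large $n$, choose a good triple maximizing $|\mathbf E\{F(i,j)F(i,j')\}|$, and put $c=(i,j)$, $c'=(i,j')$. The vector
$$\left(\frac{U(c)}{\sqrt{nw_c}},\ \frac{V(c)}{\sqrt{nw_c}},\ \frac{U(c')}{\sqrt{nw_{c'}}},\ \frac{V(c')}{\sqrt{nw_{c'}}}\right)$$
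is a sum of independent centered vectors whose entries are bounded by $(M/n)^{1/4}\to0$. By (4) and (1), its four variances tend to one. The covariance within the first pair, and within the second, tends to $\lim(k-1)/n=t$. The covariances between the pairs are at most $\sqrt{q_jq_{j'}}\to0$ in absolute value. By Lindeberg's theorem, the vector converges in law to two independent copies of $(G,G')$. This limit has a density, so $\mathbf E\{F(c)F(c')\}\to0$. Thus (7) tends to zero.

The second sum is treated symmetrically. The third is the conditional expectation of the first given $(U,V)$. ■

### A.3 The effect of one observation

Put $\Delta=\|U+\xi_k\|-\|U\|$ and $\Delta'=\|V+\xi_k\|-\|V\|$. By (3), both are bounded by 4 in absolute value.

**Proposition 6** *We have*
$$\Delta=\langle\operatorname{sgn}U,\xi_k\rangle+o_1(1)=\operatorname{sgn}U(Z_k)+o_1(1),$$
*and likewise for $\Delta'$, with $V$ in place of $U$.*

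**Proof** For real $u$ and $x$,
$$\bigl|\,|u+x|-|u|-x\operatorname{sgn}u\,\bigr|\le2|x|\,\mathbf 1\{|u|\le|x|\}.\tag{8}$$
Sum this over the cells, and use (3), the independence of $U$ and $\xi_k$, and then (5). For every $\varepsilon>0$,
$$\begin{aligned}\tfrac18\,\mathbf E\bigl|\Delta-\langle\operatorname{sgn}U,\xi_k\rangle\bigr|&\le\sum_cw_c\mathbf P\{|U(c)|\le1\}\\&\le\frac{M}{\varepsilon^2n}+\sum_cw_c\mathbf P\{|U(c)|\le\varepsilon\sqrt{nw_c}\}.\end{aligned}\tag{9}$$
By Proposition 5 with $f(u,v)=\mathbf 1\{|u|\le\varepsilon\}$, the last line tends to $\mathbf P\{|G|\le\varepsilon\}$. Letting $\varepsilon\to0$ proves the first equality. Next,
$$\langle\operatorname{sgn}U,\xi_k\rangle=\operatorname{sgn}U(Z_k)-\sum_jq_j\operatorname{sgn}U(I_k,j)-\sum_ip_i\operatorname{sgn}U(i,J_k)+\sum_cw_c\operatorname{sgn}U(c).$$
The three sums are $o_1(1)$ by Proposition 5 with $f(u,v)=\operatorname{sgn}u$. Finally, $(V,Z_k)$ has the same law as $(U,Z_k)$. ■

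### A.4 Summing the increments

Let $\mathbf E_k$ denote conditional expectation given $Z_1,\ldots,Z_k$, and define
$$D_k=\mathbf E_k\|S\|-\mathbf E_{k-1}\|S\|,\qquad v_k=\mathbf E_{k-1}D_k^2.$$
Then $\|S\|-\mathbf E\|S\|=D_1+\cdots+D_n$. Since $\|S\|=\|U\|+\Delta$ and $\mathbf E_k\|U\|=\mathbf E_{k-1}\|U\|$, we have
$$D_k=\mathbf E_k\Delta-\mathbf E_{k-1}\Delta,\qquad|D_k|\le8.$$
Given $Z_1,\ldots,Z_k$, the variables $\Delta$ and $\Delta'$ are i.i.d. Hence $(\mathbf E_k\Delta)^2=\mathbf E_k\{\Delta\Delta'\}$, and
$$v_k=\mathbf E_{k-1}\{\Delta\Delta'\}-(\mathbf E_{k-1}\Delta)^2.$$
The last term is $o_1(1)$ by Proposition 6, because $\Delta$ is bounded and $\mathbf E_{k-1}\langle\operatorname{sgn}U,\xi_k\rangle=0$. The same proposition and boundedness give $\Delta\Delta'=\operatorname{sgn}U(Z_k)\operatorname{sgn}V(Z_k)+o_1(1)$. We integrate out $Z_k$ and apply Proposition 5 with $f(u,v)=\operatorname{sgn}(uv)$:
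$$v_{\lceil nt\rceil}=\mathbf E_{k-1}\sum_cw_c\operatorname{sgn}\bigl(U(c)V(c)\bigr)+o_1(1)=a(t)+o_1(1),\tag{10}$$
where $a(t)=\mathbf E\operatorname{sgn}(GG')$.

We may realize $G$ and $G'$ as projections of a standard planar Gaussian vector on two directions at angle $\arccos t$. By rotation invariance, their signs differ with probability $(\arccos t)/\pi$. This gives Sheppard's formula and the value of the variance:
$$a(t)=\frac2\pi\arcsin t,\qquad\int_0^1a(t)\,dt=1-\frac2\pi=\sigma^2.$$

Now let $k$ range over $1,\ldots,n$, and put $a_k=a(k/n)$. Then $n^{-1}\sum_ka_k\to\sigma^2$. Since (10) holds for every $t\in(0,1)$, bounded convergence gives
$$\delta_n:=\frac1n\sum_{k=1}^n\mathbf E|v_k-a_k|=\int_0^1\mathbf E\bigl|v_{\lceil nt\rceil}-a_{\lceil nt\rceil}\bigr|\,dt\to0.$$
In particular, $n^{-1}\operatorname{var}\|S\|=n^{-1}\sum_k\mathbf Ev_k\to\sigma^2$.

We finish with the standard martingale calculation. Fix $\theta\in\mathbb R$ and let $\varphi_k=\mathbf E\exp\{\mathrm i\theta(D_1+\cdots+D_k)/\sqrt n\}$, with $\varphi_0=1$. Taylor's formula and $\mathbf E_{k-1}D_k=0$ give
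$$\left|\varphi_k-\Bigl(1-\frac{\theta^2a_k}{2n}\Bigr)\varphi_{k-1}\right|\le\frac{\theta^2}{2n}\mathbf E|v_k-a_k|+\frac{|8\theta|^3}{6n^{3/2}}.$$
For $n\ge\theta^2$, the factors in parentheses lie in $[0,1]$, so iteration yields
$$\left|\varphi_n-\prod_{k=1}^n\Bigl(1-\frac{\theta^2a_k}{2n}\Bigr)\right|\le\frac{\theta^2\delta_n}{2}+\frac{|8\theta|^3}{6\sqrt n}\to0.$$
The product tends to $e^{-\theta^2\sigma^2/2}$. Thus $(\|S\|-\mathbf E\|S\|)/\sqrt n$ converges in law to $\mathcal N(0,\sigma^2)$, and (6) completes the proof of Theorem 1. ■

## Appendix B. Properties of the centering sequence

### B.1 Proof of Proposition 2

Keep the partitions of index $n$, and put $S_l=\xi_1+\cdots+\xi_l$ and $w=(w_c)$. Let $R_i$ and $R_j'$ be the row and column counts of the first $N$ observations. Expanding as in A.1 shows that $n\tilde L_n$ is the norm of the array with entries
$$S_N(c)-(N-n)w_c-(R_i-np_i)(R_j'-nq_j)/n.$$
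The counts are Poisson with means $np_i$ and $nq_j$. By the Cauchy–Schwarz inequality, the last term therefore has expected norm at most $\sum_c\sqrt{w_c}\le\sqrt M=o(\sqrt n)$. In view of (6), it remains to show that $\mathbf Eb(N)=o(\sqrt n)$, where
$$b(l)=\mathbf E\|S_l-(l-n)w\|-\mathbf E\|S_n\|.$$

Fix $K>0$ and take any sequence $l=l_n$ with $|l-n|\le K\sqrt n$. Since $l/n\to1$, the proof of Proposition 5, for $f$ depending only on its first argument, applies with $S_l$ in place of $U$. For fixed $\varepsilon>0$ and large $n$, condition (1) gives $K\sqrt n\,w_c\le\varepsilon\sqrt{nw_c}$ for all $c$. Taking $f(u,v)=\operatorname{sgn}u$, and then arguing as in (9), we get
$$\sum_cw_c\,\mathbf E\operatorname{sgn}S_l(c)\to0,\qquad\sum_cw_c\,\mathbf P\bigl\{|S_l(c)|\le\max(1,K\sqrt n\,w_c)\bigr\}\to0.$$
The sequence was arbitrary, so both limits are uniform over $|l-n|\le K\sqrt n$. Apply (8) with $u=S_l(c)$, first with $x=\xi_{l+1}(c)$ and then with $x=-(l-n)w_c$. Uniformly in the same range,
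$$\mathbf E\|S_{l+1}\|-\mathbf E\|S_l\|=o(1),\qquad\mathbf E\|S_l-(l-n)w\|-\mathbf E\|S_l\|=o(\sqrt n).$$
Hence $b(l)=o(\sqrt n)$ uniformly in this range. For all $l$ we have $|b(l)|\le5|l-n|$ by (3). Since $\operatorname{var}(N)=n$,
$$\mathbf E|b(N)|\le o(\sqrt n)+5\,\mathbf E\bigl\{|N-n|\,\mathbf 1\{|N-n|>K\sqrt n\}\bigr\}\le o(\sqrt n)+5\sqrt n/K.$$
As $K$ is arbitrary, the result follows. ■

### B.2 Proof of Proposition 4

Let $X$ and $Y$ be independent and uniform on $[0,1]$, and divide each axis into $m$ equiprobable intervals. When $n=(4r-2)r^4$ for a positive integer $r$, take $m=2r^2$. For other $n$, take $m=\lceil n^{1/4}\rceil$. Then (1) holds.

Along the first subsequence, each cell $c$ has probability $\rho=m^{-2}$, and its count $H$ is binomial with mean $\lambda=n\rho=r-\tfrac12$. The variable $\xi_k(c)$ is centered and equals $(1-1/m)^2$ on $\{Z_k=c\}$. Its conditional expectation given the indicator of that event is therefore $\frac{m-1}{m+1}(\mathbf 1\{Z_k=c\}-\rho)$. Conditioning on all $n$ indicators and applying Jensen's inequality, we find
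$$\mathbf E|S(c)|\ge\frac{m-1}{m+1}\,\mathbf E|H-\lambda|.\tag{11}$$

Write $\pi_l=\mathbf P\{H=l\}$. Summing the identity $(l-\lambda)\pi_l=(1-\rho)\bigl(l\pi_l-(l+1)\pi_{l+1}\bigr)$ over $l\ge r$ gives de Moivre's formula $\mathbf E|H-\lambda|=2r(1-\rho)\pi_r$ (see Diaconis and Zabell, 1991). Both $r^2/n$ and $r\rho$ are $O(r^{-3})$, so $\pi_r=e^{-\lambda}\lambda^r(1+O(r^{-3}))/r!$. Stirling's formula now gives
$$\begin{aligned}\mathbf E|H-\lambda|&=\sqrt{\frac{2\lambda}{\pi}}\exp\left\{\frac12+\Bigl(r-\frac12\Bigr)\ln\Bigl(1-\frac1{2r}\Bigr)-\frac1{12r}+O(r^{-2})\right\}\\&=\sqrt{\frac{2\lambda}{\pi}}\left(1+\frac1{24r}+O(r^{-2})\right).\end{aligned}$$
The factor $(m-1)/(m+1)$ in (11) is $1+O(r^{-2})$. Summing over the $m^2$ cells, and using $\sqrt n=m\sqrt\lambda$ and (6), we obtain
$$\sqrt n\,\mathbf EL_n\ge\sqrt{2/\pi}\,\bigl(m+r/12\bigr)-O(1).$$
The threshold in (2), multiplied by $\sqrt n$, is $\sqrt{2/\pi}\,m+O(1)$. By Theorem 1, $\sqrt n\,(L_n-\mathbf EL_n)$ is bounded in probability. The probability of (2) therefore tends to one as $r\to\infty$. ■
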